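\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\par\nobreak}
\allowdisplaybreaks

\begin{document}
\title{Generative bootstrap for isotonic regression:\\ simultaneous inference with sharp rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

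\begin{abstract}
Tran, Ye, Ding and Han proved that resampling from a smooth generative model is consistent for the isotonic regression estimator at one fixed point. This paper gives a finite-sample bound that holds for all bands around the regression function at once. If the generator learns the slope, the noise variance and the design density to accuracy $\delta$, the bootstrap error is at most of order $\delta\log n+n^{-1/3}(\log n)^{10}$, and the first term cannot be improved. We obtain uniform confidence bands with polynomially small coverage error, the exact minimax rate for estimating band probabilities, and the sharp Wasserstein accuracy $o((\log n)^{-4})$ that makes a smooth generator valid for simultaneous inference. After the synthetic covariates are jittered, the guarantees also cover generators without a density, including GANs.
\end{abstract}

\section{Introduction}

The error of a monotone least squares fit at one point has been understood since Prakasa Rao (1969) and Brunk (1970): it is of order $n^{-1/3}$ and has a Chernoff limit. The error along the whole curve took much longer. Kosorok (2008) listed uniform confidence bands for such estimators as a pressing open problem. Building on Hooghiemstra and Lopuha\"a (1998), Durot, Kulikov and Lopuha\"a (2012) then proved a Gumbel limit for the maximal error. They recommended calibrating bands by a smoothed bootstrap and left its analysis to later work.

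Generative models have recently widened the choice of resampling laws. Tran, Ye, Ding and Han (2026) showed that a learned generator gives a valid bootstrap for regular M-estimators and also for isotonic regression, where Efron's bootstrap fails. The latter result, their Theorem~4.1, concerns one fixed point and has no rate. It requires a generated density with two bounded derivatives, which excludes generative adversarial networks (GANs).

This paper strengthens that theorem. We measure the bootstrap error uniformly over all events of the form ``the estimation error lies between two given functions on a set $T$''. The functions are arbitrary, and $T$ may range from one point to nearly the whole design interval. The results are as follows.
\begin{itemize}
\item[(a)] The bootstrap error is at most of order $\delta\log(e+N/\delta)+n^{-1/3}(\log n)^{10}$. Here $\delta$ is the generator's error in three univariate functions, and $N$ is the number of cells of length $n^{-1/3}$ that meet $T$ (Theorem~\ref{thm:boot}).
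\item[(b)] When $T$ is an interval, the term $\delta\log n$ is attained. Under two derivatives, the minimax rate for estimating band probabilities by any method is exactly $(\log n)^{6/5}n^{-1/5}$, and a smoothed bootstrap achieves it (Theorems~\ref{thm:lower} and~\ref{thm:minimax}).
\item[(c)] Under the assumptions of Tran et al.\ (2026), simultaneous inference is valid if the Wasserstein error of the generator is $o((\log n)^{-4})$, and it can fail if that error is $O((\log n)^{-4})$. Jittering the synthetic covariates removes the smoothness requirement on the generator (Theorems~\ref{thm:gan} and~\ref{thm:flow}).
\end{itemize}

Behind these results is a Berry--Esseen bound for the whole isotonic error process (Theorem~\ref{thm:be}). Up to logarithms it has the rate $n^{-1/3}$ that Han and Kato (2022) obtained at one point. The difficulty is that a perturbation of size $\eta$ in a function can move the slope of its convex minorant by $\sqrt\eta$, so a direct use of strong approximation gives only $n^{-1/6}$. We prove an anti-concentration inequality, Lemma~\ref{lem:anti}, which shows that band \emph{probabilities} move by only $\eta$ times logarithmic factors.

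Section~\ref{sec:frame} describes the setting and related work. Sections~\ref{sec:upper} and~\ref{sec:lower} state the upper and lower bounds, and Section~\ref{sec:gen} applies them to GANs and flows. The theorems are proved in Section~\ref{sec:proofs}, using lemmas from Sections~\ref{sec:support} and~\ref{sec:aux}.

\section{Generative bootstrap for the isotonic error process}\label{sec:frame}

\subsection{Framework}

For a law $R$ of $(X,Y)\in\R^2$, write $p_R$ for the density of $X$ where it exists, and put
\[
f_R(x)=\E_R[Y\mid X=x],\qquad \sigma_R^2(x)=\mathrm{Var}_R(Y\mid X=x).
\]
Each law is used together with a compact interval $J\subseteq[0,1]$, which is $[0,1]$ unless stated otherwise. Given $n\ge2$ independent observations from $R$, let $\hat f_R$ be a nondecreasing function on $J$ that minimizes $\sum_i\{Y_i-f(X_i)\}^2\one(X_i\in J)$. Any measurable monotone interpolation between design points is allowed. The \emph{error process} is
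\[
e_R(x)=n^{1/3}\{\hat f_R(x)-f_R(x)\},\qquad x\in J.
\]

A \emph{band} on $T\subseteq J$ is a pair $B=(b_-,b_+)$ of arbitrary functions from $T$ to $[-\infty,\infty]$. We write $g\in B$ if $b_-\le g\le b_+$ on $T$, and define
\[
\Delta_n(P,Q;T)=\sup_B\big|\Pr(e_Q\in B)-\Pr(e_P\in B)\big| .
\]

The data come from a law $P$ with $X\in[0,1]$. A generative bootstrap draws synthetic samples from $Q_n$, the image of a known noise law under a trained generator. Given the data and the training randomness, these samples are i.i.d.\ from $Q_n$, so the bootstrap error is $\Delta_n(P,Q_n;T)$. Our bounds are stated for deterministic $Q$ and apply to each realization of $Q_n$. In this notation, Theorem~4.1 of Tran et al.\ (2026) is equivalent to $\Delta_n(P,Q_n;\{x_0\})\to0$ in probability.

\subsection{Examples}

For $k=0,1,2$, let $m_{k,R}(x)=p_R(x)\E_R[Y^k\mid X=x]$. Throughout, $K\ge2$.

\begin{definition}[Smooth laws]
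A law $R$ is \emph{$K$-smooth on $J$} if $|Y|\le K$ almost surely, $X$ has a density on $J$, and $m_{0,R},m_{1,R},m_{2,R}$ have derivatives on $J$ that are bounded by $K$ and $K$-Lipschitz.
\end{definition}

\begin{example}[Flows]\label{ex:flow}
Assumptions~3.3 and~4.2 of Tran et al.\ (2026) give $Q_n$ a uniformly bounded support and a joint density with two uniformly bounded derivatives. Rescale the design interval to $[0,1]$. Differentiation under the integral sign shows that $Q_n$ is $K$-smooth on $[0,1]$ for a fixed $K$. Their Theorem~5.2 addresses these assumptions for affine autoregressive flows.
\end{example}

\begin{example}[Jittered generators]\label{ex:jitter}
Fix a $C^\infty$ probability density $\omega$ supported in $[-1,1]$, and put $\omega_h=\omega(\cdot/h)/h$. For any law $Q$ and $0<h<1/2$, let $Q^h$ be the law of $(X+hU,Y)$, where $(X,Y)\sim Q$ and $U\sim\omega$ are independent. We use $Q^h$ with the interval $[h,1-h]$. Whether or not $Q$ has a density,
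\begin{equation}\label{eq:jitter}
m_{k,Q^h}(x)=\E_Q[Y^k\omega_h(x-X)].
\end{equation}
Taking $Q$ to be the empirical measure $P_n$ gives a smoothed bootstrap in the sense of Efron (1979).
\end{example}

\subsection{Discussion}

Pointwise bootstrap consistency for monotone estimators goes back to Kosorok (2008) and Sen, Banerjee and Woodroofe (2010), who used smoothing. Cattaneo, Jansson and Nagasawa (2024) obtain it by reshaping the bootstrap criterion. For $L_1$ distances, see Kosorok (2008) and Durot, Groeneboom and Lopuha\"a (2013). D\"umbgen (2003) and Yang and Barber (2019) construct finite-sample bands under monotonicity, which guarantee at least the nominal coverage. We know of no earlier polynomial error bound for an approximation to the law of the maximal isotonic error.

On the generative side, Lin and Han (2026) characterize weak convergence of generative bootstrap empirical processes to a Brownian bridge, and Liang and Ma (2026) study a diffusion bootstrap for high-dimensional least squares. Those results do not apply to $e_P$, which is not tight as a process on an interval.

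Several ideas below are borrowed. Hall (1991) showed for kernel estimators that the bootstrap can be polynomially accurate for suprema when the extreme value approximation is only logarithmically accurate. The plan of combining a coupling with anti-concentration follows Chernozhukov, Chetverikov and Kato (2014) and Han and Kato (2022). We use the switching relation of Groeneboom (1985), localization into blocks as in Durot et al.\ (2012), and the dyadic scheme of Koml\'os, Major and Tusn\'ady (1975). The main new ingredient is Lemma~\ref{lem:anti}. It plays the role that Nazarov's (2003) inequality plays for Gaussian vectors.

\section{Theory for simultaneous inference}\label{sec:upper}

Let $\cR(K,J)$ be the class of laws $R$ such that $|Y|\le K$ almost surely and the functions $p_R$, $\sigma_R^2$, $f_R'$ exist on $J$, take values in $[1/K,K]$, and are $K$-Lipschitz there. The errors may be discrete and may depend on $X$. Call a nonempty set $T\subseteq J$ \emph{admissible for $J$} if its distance from the endpoints of $J$ is at least $n^{-1/3}\log n$. Unless stated otherwise, $c,C,n_0$ denote positive constants that depend only on $K$ and the fixed kernel $\omega$.

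\begin{assumption}[Data law and generator]\label{ass:main}
$P\in\cR(K,J)$, $Q\in\cR(K,J')$, and $T$ is admissible for both $J$ and $J'$.
\end{assumption}

Let $N=N_n(T)\le n^{1/3}+1$ be the number of intervals $[k,k+1)$, $k\in\mathbb Z$, that meet $n^{1/3}T$. Define
\begin{align*}
\delta_T(P,Q)&=\sup_T\big(|p_Q-p_P|+|\sigma_Q^2-\sigma_P^2|+|f_Q'-f_P'|\big),\\
r_n(\delta,T)&=\delta\log(e+N/\delta)+n^{-1/3}(\log n)^{10}.
\end{align*}
The function $r_n$ is increasing in $\delta$, and its first term is zero at $\delta=0$.

\begin{theorem}[Bootstrap accuracy over all bands]\label{thm:boot}
Under Assumption~\ref{ass:main},
\[
\Delta_n(P,Q;T)\le C\,r_n\big(\delta_T(P,Q),T\big).
\]
\end{theorem}

The bootstrap is thus consistent whenever $\delta_T\log(eN)\to0$. For a bounded number of points, $\delta_T\to0$ suffices. For a whole interval, $\delta_T=o(1/\log n)$ suffices.

The proof also identifies the law that is being approximated. Let $W$ be a two-sided Brownian motion, and put
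\[
\lambda_R=\sigma_R/\sqrt{p_R},\qquad \kappa_R=f_R'/(2\lambda_R),\qquad \mu_R=(4\sigma_R^2f_R'/p_R)^{1/3}.
\]
Let $\zeta_R(x)$ be the left derivative at zero of the greatest convex minorant of
\[
v\mapsto\lambda_R(x)\{W(n^{1/3}x+v)-W(n^{1/3}x)\}+f_R'(x)v^2/2,\qquad v\in\R.
\]
The same $W$ is used for every $x$. By Brownian scaling and switching, $\zeta_R(x)/\mu_R(x)$ has Chernoff's distribution, the law of $\arg\min_v\{W(v)+v^2\}$.

\begin{theorem}[Berry--Esseen bound over all bands]\label{thm:be}
Let $P\in\cR(K,J)$, and let $T$ be a finite admissible set of any cardinality. Then
\[
\sup_B\big|\Pr(e_P\in B)-\Pr(\zeta_P\in B)\big|\le Cn^{-1/3}(\log n)^{10}.
\]
\end{theorem}

\begin{corollary}[Uniform confidence bands]\label{cor:band}
Suppose that, with probability at least $1-\gamma_n$, Assumption~\ref{ass:main} holds for $Q=Q_n$ and $\delta_T(P,Q_n)\le\delta_n$, where $\delta_n$ is nonrandom. Let $\hat q$ be the conditional $(1-\alpha)$-quantile of $\sup_T|e_{Q_n}|$. Then, for every $\alpha\in(0,1)$,
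\[
\Big|\Pr\big(|\hat f_P-f_P|\le n^{-1/3}\hat q\text{ on }T\big)-(1-\alpha)\Big|\le\gamma_n+C\,r_n(\delta_n,T).
\]
\end{corollary}

\section{Theory for lower bounds}\label{sec:lower}

A generator must learn the scale $\mu_P$ to accuracy $o(1/\log n)$ if it is to be valid for all bands on an interval.

\begin{theorem}[Necessity of the logarithm]\label{thm:lower}
Let Assumption~\ref{ass:main} hold with $T$ an interval of length at least $1/K$. If $n\ge n_0$ and $d=\sup_T|\mu_Q-\mu_P|\ge n^{-1/4}$, then
\[
\Delta_n(P,Q;T)\ge c\min(1,d\log n).
\]
\end{theorem}

Let $\cS(K)$ consist of the laws in $\cR(K,[0,1])$ that have $X\in[0,1]$ almost surely and are $K$-smooth on $[0,1]$. After rescaling, Assumption~4.1 of Tran et al.\ (2026) implies $P\in\cS(K)$ for some $K$. Their requirement that the support be a product set is not needed for this.

\begin{theorem}[Minimax rate]\label{thm:minimax}
Let $K\ge8$, $n\ge n_0$, and $\varrho_n=(\log n)^{6/5}n^{-1/5}$.
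\begin{enumerate}[label=(\alph*)]
\item Let $h=(\log n/n)^{1/5}$ and $T\subseteq[2h,1-2h]$. For every $P\in\cS(K)$, with probability at least $1-1/n$,
\[
\Delta_n(P,P_n^h;T)\le C\varrho_n .
\]
The resulting band in Corollary~\ref{cor:band} has coverage error at most $C\varrho_n$.
\item Let $T=[1/4,3/4]$. For any estimator $\hat\pi(\cdot)$ of the band probabilities based on $n$ observations,
\[
\sup_{P\in\cS(K)}\Pr\Big(\sup_B|\hat\pi(B)-\Pr(e_P\in B)|\ge c\varrho_n\Big)\ge c .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Sharpness refers to the term $\delta\log n$ for intervals. We have not optimized the exponent $10$, and we do not claim that the factor $\log(1/\delta)$ is needed when $N$ is bounded. The lower bound sees $p$, $\sigma^2$ and $f'$ only through $\mu$, so it leaves open whether errors that cancel in $\mu$ are less costly.
\end{remark}

\section{GAN and flow bootstraps}\label{sec:gen}

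Guarantees for generators are often given in the Wasserstein-1 distance $\sW_1$. We now express our bounds in these terms.

\subsection{GANs and other rough generators}

\begin{theorem}[Jittered bootstrap]\label{thm:gan}
Let $P\in\cS(K)$, and let $Q$ be any law with $|Y|\le K$. If $0<h\le c$, $\sW_1(P,Q)\le h^4$, and $T$ is admissible for $[h,1-h]$, then
\[
\Delta_n(P,Q^h;T)\le C\,r_n(h,T).
\]
\end{theorem}

The amount of jitter can be computed from the data. Set
\[
h_n^4=\sW_1(P_n,Q_n)+n^{-1/2}(\log n)^2 .
\]
For compactly supported laws in the plane, $\E\,\sW_1(P_n,P)\le Cn^{-1/2}\log n$ (Fournier and Guillin, 2015, Theorem~1). Hence, with probability tending to one,
\[
\sW_1(P,Q_n)\le h_n^4\le\sW_1(P,Q_n)+2n^{-1/2}(\log n)^2 .
\]
So every $\sW_1$-consistent generator with uniformly bounded responses gives, after jittering, a consistent bootstrap at any fixed finite set of interior points. This covers the Wasserstein GANs of Theorem~5.1 of Tran et al.\ (2026), for which that paper has no isotonic guarantee. If $(\log n)^4\sW_1(P,Q_n)\to0$ in probability, consistency holds for all bands on any compact subset of $(0,1)$.

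\subsection{Flows and other smooth generators}

\begin{theorem}[Sharp Wasserstein threshold]\label{thm:flow}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $P\in\cS(K)$, $Q$ is $K$-smooth on $[0,1]$, and $T$ is admissible for $[0,1]$, then
\[
\Delta_n(P,Q;T)\le C\,r_n\big(\sW_1(P,Q)^{1/4},T\big).
\]
\item For some $K$ there are laws $P,Q_h\in\cS(K)$, $0<h\le1/4$, such that, for $n\ge n_0$ and $h\ge n^{-1/5}$,
\[
\sW_1(P,Q_h)\le Ch^4,\qquad \Delta_n(P,Q_h;[1/4,3/4])\ge c\min(1,h\log n).
\]
These laws have errors independent of $X$, and joint densities with two uniformly bounded derivatives on $[0,1]\times\R$.
\end{enumerate}
\end{theorem}

By Example~\ref{ex:flow}, part (a) with $T=\{x_0\}$ contains Theorem~4.1 of Tran et al.\ (2026) and adds a rate. For intervals, part (a) gives consistency when $\sW_1=o((\log n)^{-4})$. Part (b) with $h=1/\log n$ shows that $o$ cannot be replaced by $O$.

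\section{Proofs of main theorems}\label{sec:proofs}

We may assume $n\ge n_0$ throughout, because the upper bounds are trivial for bounded $n$. The proofs use a window $I=[-ML,ML]$, where $M$ is a constant and $L\ge1$. For a bounded function $y$ on $I$, a point $s\in I$ and a level $a\in\R$, define
\[
D_y(s,a)=\inf_{r\ge s}\{y(r)-ar\}-\inf_{l\le s}\{y(l)-al\}
=\sup_{l\le s}\inf_{r\ge s}\{y(r)-y(l)-a(r-l)\},
\]
with $l,r\in I$. Its sign tells on which side of $s$ the function $y(r)-ar$ is minimized. The following properties are immediate.
\begin{enumerate}[label=(D\arabic*)]
\item $D_y(s,a)$ is nondecreasing in $s$ and nonincreasing in $a$. It does not decrease when a nondecreasing function is added to $y$.
\item $|D_y-D_{y'}|\le2\sup_I|y-y'|$.
\item If $y^*(r)=y(-r)$, then $D_{y^*}(-s,-a)=-D_y(s,a)$.
\end{enumerate}
For $R\in\cR(K,J)$ we have $\lambda_R\in[1/K,K]$ and $\kappa_R\in[1/(2K^2),K^2/2]$, and $\lambda_R,\kappa_R,\mu_R$ are $C$-Lipschitz.

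\subsection{Proof of Theorems~\ref{thm:boot} and~\ref{thm:be}}

\begin{proof}
Fix a band $B$ and put $\delta=\delta_T(P,Q)$. For Theorem~\ref{thm:be}, take $Q=P$, so that $\delta=0$.

\step{Step 1: Reduce to finite $T$.}
Let $u:T\to[-\infty,\infty]$. For each rational $q$, choose a countable subset of $\{x\in T:u(x)<q\}$ that has a point at or to the right of each member of this set. Let $T_0$ be the union of these subsets. If $g$ is nondecreasing and $g(x)>q>u(x)$, then some $x'\in T_0$ with $x'\ge x$ has $g(x')>q>u(x')$. Thus $g\le u$ on $T$ if and only if $g\le u$ on $T_0$.

Apply this with $g=\hat f_R$ and $u=f_R+n^{-1/3}b_+$ for $R=P,Q$, and treat $b_-$ symmetrically. Both band events are then determined by one nonrandom countable set, and so are decreasing limits of band events on finite sets. Passing to a subset of $T$ does not increase $N$ or $\delta$. We may therefore assume that $T$ is finite.

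\step{Step 2: Define inner and outer Brownian events.}
Let $c_0$ be the smaller of $1/3$ and the constant $c$ of Lemma~\ref{lem:tail}. Put $\delta'=\delta\vee n^{-1/3}$, and let $L$ be the least integer with $c_0L^3\ge\log(e+N/\delta')$. Then
\begin{equation}\label{eq:L}
Ne^{-c_0L^3}\le\delta',\qquad L^3\le C\log(e+N/\delta')\le C\log n .
\end{equation}
Constants $A_0,M,C_1$ will be chosen, in this order, in Lemma~\ref{lem:sandwich}. Set
\[
A=KA_0+K^2,\qquad \varepsilon=C_1\delta L,\qquad \eta=e^{-L^3}\vee C_1n^{-1/3}(\log n)^2 .
\]
Since $2+23/3<10$ and $L^{23}e^{-L^3}\le C\delta'$, we get from \eqref{eq:L} that
\begin{equation}\label{eq:budget}
\varepsilon L^2+\eta L^{23}+Ne^{-c_0L^3}+1/n\le C\,r_n(\delta,T).
\end{equation}
We may assume that the left side is below any prescribed positive constant, since otherwise there is nothing to prove.

Consider the nonempty blocks $T_j=\{x\in T:jL\le n^{1/3}x<(j+1)L\}$. There are at most $N$ of them. Choose $x_j\in T_j$ and define
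\[
W_j(r)=W(n^{1/3}x_j+r)-W(n^{1/3}x_j),\qquad Z_j(r)=W_j(r)+\kappa_P(x_j)r^2 .
\]
For $x\in T_j$ and $|z|\le A_0L$, put
\[
s_x=n^{1/3}(x-x_j)\in[-L,L],\qquad a_x(z)=z/\lambda_P(x_j)+2\kappa_P(x_j)s_x\in[-AL,AL].
\]
Let $\bar b_\pm$ be $b_\pm$ truncated to $[-A_0L,A_0L]$, and let $a_x^\pm=a_x(\bar b_\pm(x))$. With maxima and minima taken over $x\in T_j$, define
\begin{align*}
V_{j,+}&=\{\max D_{Z_j}(s_x,a_x^+-\varepsilon)\ge-\eta\},&
V^\circ_{j,+}&=\{\max D_{Z_j}(s_x,a_x^++\varepsilon)>\eta\},\\
V_{j,-}&=\{\min D_{Z_j}(s_x,a_x^-+\varepsilon)\le\eta\},&
V^\circ_{j,-}&=\{\min D_{Z_j}(s_x,a_x^--\varepsilon)<-\eta\}.
\end{align*}
For $\iota=(j,\pm)$, the event $V_\iota$ says that the band is at least nearly violated in block $j$. The smaller event $V_\iota^\circ$ says that it is violated with a margin. Put
\[
\mathcal E_{\rm in}=\bigcap_\iota V_\iota^c,\qquad \mathcal E_{\rm out}=\bigcap_\iota(V_\iota^\circ)^c .
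\]
Lemma~\ref{lem:sandwich} shows that each of the processes $g=e_P,e_Q,\zeta_P$ satisfies
\begin{equation}\label{eq:sandwich}
\Pr(\mathcal E_{\rm in})-C(Ne^{-c_0L^3}+1/n)\le\Pr(g\in B)\le\Pr(\mathcal E_{\rm out})+C(Ne^{-c_0L^3}+1/n).
\end{equation}

\step{Step 3: Compare the inner and outer events.}
Lemma~\ref{lem:anti}, with (D3) for the lower boundary, gives
\[
\Pr(V_\iota\setminus V_\iota^\circ)\le\gamma\Pr(V_\iota)+Ce^{-L^3/3},\qquad \gamma=C(\varepsilon L^2+\eta L^{23}).
\]
We may assume $\gamma\le1/2$. Then $\Pr(V_\iota\setminus V_\iota^\circ)\le2\gamma\Pr(V_\iota^\circ)+Ce^{-L^3/3}$.

Call two indices neighbors if their windows $n^{1/3}x_j+I$ intersect. Each index has at most $C$ neighbors, itself included. Let $F_\iota$ be the event that $V^\circ_{\iota'}$ fails for every non-neighbor $\iota'$ of $\iota$. By independence of Brownian increments, $F_\iota$ is independent of $(V_\iota,V_\iota^\circ)$. Therefore
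\[
\Pr(\mathcal E_{\rm out}\setminus\mathcal E_{\rm in})
\le\sum_\iota\Pr(V_\iota\setminus V_\iota^\circ)\Pr(F_\iota)
\le2\gamma\sum_\iota\Pr(V_\iota^\circ\cap F_\iota)+CNe^{-L^3/3}.
\]
Two of the events $V_\iota^\circ\cap F_\iota$ can occur together only if their indices are neighbors. Hence the last sum is at most $C$. Together with \eqref{eq:budget} and \eqref{eq:sandwich}, this proves both theorems.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:band}}

\begin{proof}
Let $F$ be the distribution function of $\sup_T|e_P|$. By the last assertion of Lemma~\ref{lem:sandwich}, $F(t)$ and $F(t-1/n)$ satisfy \eqref{eq:sandwich} with the same inner and outer events. Step~3 above with $\delta=0$ then bounds every jump of $F$ by $Cr_n(0,T)$.

On the event in the hypothesis, the conditional distribution function of $\sup_T|e_{Q_n}|$ is uniformly within $r=Cr_n(\delta_n,T)$ of $F$. On that event,
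\[
F^{-1}(1-\alpha-r)\le\hat q\le F^{-1}(1-\alpha+r),
\]
where quantiles outside $(0,1)$ are read as $\mp\infty$. Both bounds are nonrandom, and the claim follows from the bound on the jumps.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Exchange $P$ and $Q$ if necessary. By Lipschitz continuity, $\mu_Q\ge(1+cd)\mu_P$ on a subinterval of $T$ of length $cd$. Since $d\ge n^{-1/4}$, this subinterval contains $m=\lfloor n^{1/20}\rfloor$ points $x_1,\dots,x_m$ with spacings at least $n^{-1/3}\log n$.

\step{Step 1: Factorize the probabilities.}
Let $F$ be Chernoff's distribution function, $R\in\{P,Q\}$, and $|z_i|\le C(\log n)^{1/3}$. Almost surely $\zeta_R(x_i)\ne z_i$. In that case $\zeta_R(x_i)<z_i$ if and only if
\[
v\mapsto W(n^{1/3}x_i+v)-W(n^{1/3}x_i)+\kappa_R(x_i)v^2-z_iv/\lambda_R(x_i)
\]
has a minimizer in $[0,\infty)$. By time inversion, with probability at least $1-n^{-2}$ the Brownian increment is at most $|v|\sqrt{\log n}$ in absolute value for all $|v|\ge(\log n)/2$. The displayed function is then positive for such $v$, so the minimization may be restricted to $|v|<(\log n)/2$. The restricted problems are independent. By Theorem~\ref{thm:be},
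\begin{equation}\label{eq:product}
\Big|\Pr\{e_R(x_i)\le z_i\text{ for all }i\}-\prod_iF\big(z_i/\mu_R(x_i)\big)\Big|\le Cn^{-1/3}(\log n)^{10}.
\end{equation}

\step{Step 2: Choose the band.}
By Corollary~3.4 of Groeneboom (1989), $F'(t)\sim k_1t\exp(-2t^3/3-k_2t)$ as $t\to\infty$, for positive constants $k_1,k_2$. Hence $F'(t)/\{1-F(t)\}\sim2t^2$. Choose $t$ with $1-F(t)=1/m$, so that $t^3\asymp\log n$, and put $t'=t/(1+cd)$. Integrating the hazard rate gives
\[
1-F(t')\ge m^{-1}\exp\{(t^3-t'^3)/3\}\ge m^{-1}(1+c'd\log n).
\]
Take $z_i=t\mu_P(x_i)$. The products in \eqref{eq:product} for $P$ and $Q$ differ by at least
\[
F(t)^m-F(t')^m\ge(1-1/m)^m\big(1-e^{-c'd\log n}\big)\ge c\min(1,d\log n).
\]
The error in \eqref{eq:product} is $o(n^{-1/4})$, which completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

Here and in Section~\ref{sec:lastproof}, $\psi$ is a fixed odd $C^\infty$ function supported in $[-1,1]$, with $\psi'(0)>0$ and $|\psi|,|\psi'|,|\psi''|\le1$.

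\begin{proof}
(a) For $i,k\in\{0,1,2\}$, the variable $Y^k\omega_h^{(i)}(x-X)$ is bounded by $Ch^{-i-1}$ and has variance at most $Ch^{-2i-1}$. It is $Ch^{-i-2}$-Lipschitz in $x$. Apply Bernstein's inequality on a grid of mesh $1/n$ and use \eqref{eq:jitter}. With probability at least $1-1/n$,
\[
\sup_{[h,1-h]}\big|m^{(i)}_{k,P_n^h}-m^{(i)}_{k,P^h}\big|
\le C\Big(\sqrt{\frac{\log n}{nh^{2i+1}}}+\frac{\log n}{nh^{i+1}}+\frac1{nh^{i+2}}\Big)\le Ch^{2-i}.
\]
By Lemma~\ref{lem:moments}(b), Assumption~\ref{ass:main} then holds with a larger constant, and $\delta_T\le Ch$. Since $r_n(Ch,T)\le C\varrho_n$, Theorem~\ref{thm:boot} and Corollary~\ref{cor:band} give the claim.

(b) Let $h=a(\log n/n)^{1/5}$ for a small constant $a$, and let $m=\lfloor1/(4h)\rfloor$. Choose $x_1,\dots,x_m$ so that the intervals $(x_k-h,x_k+h)$ are disjoint subsets of $T$. Under $P_{(k)}$, let $X$ be uniform on $[0,1]$ and let $Y$ be Bernoulli with conditional mean $f_k(X)$, where
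\[
f_0(x)=1/4+x/2,\qquad f_k(x)=f_0(x)+h^2\psi\{(x-x_k)/h\}\quad(1\le k\le m).
\]
These laws belong to $\cS(8)$. For $k\ge1$ and $l\ne k$, the functions $f_k$ and $f_l$ agree at $x_k$, while their derivatives there differ by $h\psi'(0)$. Theorem~\ref{thm:lower} gives $\Delta_n(P_{(k)},P_{(l)};T)\ge ch\log n$. For small $a$ we also have
\[
\mathrm{KL}\big(P_{(k)}^{\otimes n}\,\|\,P_{(0)}^{\otimes n}\big)\le n\int_0^1\frac{(f_k-f_0)^2}{f_0(1-f_0)}\le Cnh^5\le\frac{\log m}{10}.
\]
By Theorem~2.5 of Tsybakov (2009), every estimator errs by at least half the pairwise separation, with probability bounded away from zero, under one of these laws.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:gan} and~\ref{thm:flow}}\label{sec:lastproof}

\begin{proof}
Suppose $\sW_1(P,Q)\le h^4$. The function $(x',y)\mapsto y^k\omega_h^{(i)}(x-x')$ is $Ch^{-i-2}$-Lipschitz on $\R\times[-K,K]$. By \eqref{eq:jitter},
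\begin{equation}\label{eq:dual}
\sup_{[h,1-h]}\big|m^{(i)}_{k,Q^h}-m^{(i)}_{k,P^h}\big|\le Ch^{2-i},\qquad i,k\in\{0,1,2\}.
\end{equation}
Lemma~\ref{lem:moments}(b) and Theorem~\ref{thm:boot} now prove Theorem~\ref{thm:gan}.

For Theorem~\ref{thm:flow}(a), put $h=\sW_1(P,Q)^{1/4}$. We may assume $0<h\le c$. Let $u=m_{k,Q}-m_{k,P}$. By \eqref{eq:dual}, $|\omega_h*u|\le Ch^2$ and $|\omega_h*u'|\le Ch$ on $[h,1-h]$. Both $u$ and $u'$ are $2K$-Lipschitz, so $|u|+|u'|\le Ch$ on $[0,1]$. Apply Lemma~\ref{lem:moments}(a) and Theorem~\ref{thm:boot}.

For Theorem~\ref{thm:flow}(b), let $X$ be uniform on $[0,1]$. Let $\xi$ be independent of $X$, with a symmetric $C^\infty$ density $\phi$ supported in $[-1,1]$. Put $t_h(x)=h^2\psi\{(x-1/2)/h\}$. Let $P$ and $Q_h$ be the laws of $(X,X+\xi)$ and $(X,X+t_h(X)+\xi)$. They have the stated smoothness, and $|\mu_{Q_h}(1/2)-\mu_P(1/2)|\ge ch$. Theorem~\ref{thm:lower} gives the lower bound on $\Delta_n$.

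It remains to bound $\sW_1$. For a 1-Lipschitz $G$ with $G(0,0)=0$, put $\Phi(x,t)=\int G(x,y)\phi(y-x-t)\,dy$. The derivative $\partial_t\Phi$ is $C$-Lipschitz on $[0,1]\times[-1,1]$, uniformly in $G$. Since $\int t_h=0$ and $\int|t_h|\le2h^3$,
\[
\E_{Q_h}G-\E_PG=\int_0^1t_h(x)\{\partial_t\Phi(1/2,0)+O(h)\}\,dx=O(h^4).
\]
Kantorovich--Rubinstein duality finishes the proof.
\end{proof}

\section{Supporting lemmas}\label{sec:support}

For a two-sided Brownian motion $W$, let $\cG$ be the event on which
\begin{equation}\label{eq:good}
|W(s)-W(s')|\le11L^{3/2}(|s-s'|\vee\eta)^{1/2}\ \ (s,s'\in I),\qquad |W(s)|\le L|s|\ \ (|s|\ge L).
\end{equation}
By Lemma~\ref{lem:bm}, $\Pr(\cG^c)\le Ce^{-L^3/2}$.

\subsection{Anti-concentration}

The bound below is relative to $\Pr(V)$, which is what allowed us to sum it over blocks. It does not depend on the number or arrangement of the constraints.

\begin{lemma}\label{lem:anti}
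Let $A\ge1$, $M\ge4K^2(A+4)$, $L\ge1$, $0\le\varepsilon\le1$ and $e^{-L^3}\le\eta\le1$. Let $Z(s)=W(s)+\kappa s^2$ with $\kappa\in[1/(2K^2),K^2/2]$. For a finite nonempty set $\Gamma\subset[-L,L]\times[-AL,AL]$, put
\[
H_Z(t)=\max_{(s,a)\in\Gamma}D_Z(s,a-t),\qquad V=\{H_Z(\varepsilon)\ge-\eta\},\qquad V^\circ=\{H_Z(-\varepsilon)>\eta\}.
\]
Then, with $C$ depending only on $K,A,M$,
\[
\Pr(V\setminus V^\circ)\le C(\varepsilon L^2+\eta L^{23})\Pr(V)+Ce^{-L^3/3}.
\]
\end{lemma}

\begin{proof}
For $y\ge0$, call $r\in I$ a \emph{$y$-minimizer at level $a$} if $Z(r)-ar\le\min_{s\in I}\{Z(s)-as\}+y$. Then $D_Z(s,a)\le y$ if and only if there is such a point $r\ge s$. Likewise, $D_Z(s,a)\ge-y$ if and only if there is such a point $l\le s$. If $l$ is a $y$-minimizer at level $a$ and $r$ is a $y'$-minimizer at level $a-d$, adding the two defining inequalities gives
\begin{equation}\label{eq:order}
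d(r-l)\le y+y' .
\end{equation}

The function $H_Z$ is continuous, nondecreasing, and onto $\R$. Define
\[
t_-=\min\{t:H_Z(t)\ge-\eta\},\qquad t_+=\max\{t:H_Z(t)\le\eta\},\qquad \Lambda=t_+-t_- .
\]
Then $V=\{t_-\le\varepsilon\}$ and $V\setminus V^\circ=\{-\varepsilon-\Lambda\le t_-\le\varepsilon\}$. The main task is to show that on $V$ the width $\Lambda$ is, on average, at most $\eta$ times a power of $L$.

\step{Step 1: Shift by a linear function.}
Let $\chi=\{W(ML)-W(-ML)\}/\sqrt{2ML}$ and $W^\circ(s)=W(s)-\chi s/\sqrt{2ML}$ for $s\in I$. The variable $\chi$ is standard normal and independent of $W^\circ$. Adding $ts$ to $Z(s)$ lowers both $t_-$ and $t_+$ by $t$. Hence $\Lambda$ and $t_-+\chi/\sqrt{2ML}$ are functions of $W^\circ$.

The normal density at $x$ is at most $(1+x_+)\Pr(\chi\ge x)$. So, for all $x\in\R$ and $u\ge0$,
\[
\Pr(x\le\chi\le x+u)\le u(1+L^{3/2})\Pr(\chi\ge x)+e^{-L^3/2}.
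\]
Condition on $W^\circ$. For every $t\in\R$ and every nonnegative function $U$ of $W^\circ$, we obtain
\begin{equation}\label{eq:hazard}
\Pr(t-U\le t_-\le t)\le C_2L^2\,\E[(U\wedge1)\one(t_-\le t)]+e^{-L^3/2}.
\end{equation}
Here $C_2\ge1$, so that the conditional bound is trivial when $U>1$. In particular,
\begin{equation}\label{eq:reduce}
\Pr(V\setminus V^\circ)\le C_2L^2\big\{2\varepsilon\Pr(V)+\E[(\Lambda\wedge1)\one_V]\big\}+e^{-L^3/2}.
\end{equation}

\step{Step 2: Enlarge the tolerance to a negative power of $L$.}
Put
\[
\tau=c_1L^{-11},\qquad \theta_0=11L^{3/2}\sqrt{3\tau},\qquad \theta=\tau+4\theta_0,\qquad v=\sqrt\theta .
\]
Then $v\le Cc_1^{1/4}L^{-2}$. Fix $c_1\le1/3$ so small that $C_2L^2(1+K^2)v\le1/2$. We may assume $\eta L^{23}\le c_1$, since the lemma is otherwise trivial. In particular $\eta\le\tau$.

Let $V^*=\{H_Z(\varepsilon)\ge-\theta\}$. On $V^*$ there are $(s_0,a_0)\in\Gamma$ and a $\theta$-minimizer $l\le s_0$ at level $a_0-\varepsilon$. By \eqref{eq:order}, an exact minimizer $r$ at level $a'=a_0-\varepsilon-v$ satisfies $r\le s_0+v$. On $\cG$, for $|s|\ge ML/2$,
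\[
Z(s)-a's\ge|s|\{\kappa|s|-(A+3)L\}>0=Z(0).
\]
So on $V^*\cap\cG$ we have $|r|\le ML/2$, and $r$ minimizes $Z(s)-a's$ over all of $\R$.

The process $Z'(s)=Z(s+v)-Z(v)-2\kappa vs$ has the same law as $Z$. The point $r-v\in I$ minimizes $Z'(s)-(a'-2\kappa v)s$ and is at most $s_0$. Thus $H_{Z'}(\varepsilon')\ge0$, where $\varepsilon'=\varepsilon+(1+2\kappa)v$. It follows that $\Pr(V^*\cap\cG)\le\Pr(t_-\le\varepsilon')$. By \eqref{eq:hazard} and the choice of $c_1$,
\[
\Pr(t_-\le\varepsilon')\le\Pr(V)+\tfrac12\Pr(t_-\le\varepsilon')+e^{-L^3/2}.
\]
Consequently
\begin{equation}\label{eq:pi}
\pi:=\Pr(V^*\cap\cG)+\Pr(\cG^c)\le2\Pr(V)+Ce^{-L^3/2}.
\end{equation}

\step{Step 3: Find a local configuration when $\Lambda$ is large.}
Fix $d\in(0,1]$ with $\rho:=4\eta/d\le\tau$, and work on $V\cap\cG\cap\{\Lambda>d\}$. Let $(s_0,a_0)\in\Gamma$ attain $H_Z(t_-)=-\eta$, and put $\alpha=a_0-t_-$. There is an $\eta$-minimizer $l\le s_0$ at level $\alpha$. Since $H_Z(t_-+d)\le\eta$, there is also an $\eta$-minimizer at level $\alpha-d$ that is at least $s_0$. By \eqref{eq:order}, $s_0-l\le2\eta/d\le1$, so $l\in[-L-1,L]$. On $\cG$ we have $\sup_I|Z|\le CL^2$. Comparing $l$ with $l\pm L$ therefore gives $|\alpha|\le CL$.

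For a large constant $M_1\ge A+1$, define the nonrandom envelope
\[
\varphi(s)=\min\big(\{a:(s',a)\in\Gamma,\ s'\ge s\}\cup\{M_1L\}\big),\qquad s\in\R .
\]
It is nondecreasing and left-continuous, its total increase is at most $CL$, and $\varphi(l)\le a_0$. We claim that $D_Z(s,\varphi(s)-t_--d)\le\eta$ for $l\le s\le2L$. If $\varphi(s)<M_1L$, this follows from (D1) and $H_Z(t_-+d)\le\eta$. Otherwise the level is at least $M_1L-2$, because $t_-\le\varepsilon\le1$. Taking $r=ML$ in the definition of $D_Z$ then bounds it by $CL^2-(M_1L-2)L$, which is negative for large $M_1$. This proves the claim. Since $-t_-\le\alpha-\varphi(l)$, (D1) yields
\begin{equation}\label{eq:env}
D_Z\big(s,\alpha+\varphi(s)-\varphi(l)-d\big)\le\eta,\qquad l\le s\le2L .
\end{equation}

Let $s_1=\max\{s:\varphi(s)\le\varphi(l)+d/2\}\in[l,L]$. By \eqref{eq:env} and (D1), there is an $\eta$-minimizer $r\ge s_1$ at level $\alpha-d/2$. By \eqref{eq:order}, $0\le r-l\le\rho$. Let $w$ be the smallest of $\eta,2\eta,4\eta,\dots$ with $r-l\le4w$, so that $w\le\rho$. Let $i$ be the integer with $r\in[iw,(i+1)w)$, and put
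\[
u_-=(i-1)w,\qquad u_+=(i+2)w,\qquad \beta=\beta_{w,i}=\varphi((i+2)w)-\varphi((i-4)w).
\]
Then $u_+\le2L$ and $[u_--\tau,u_++\tau]\subset I$. The pair $(w,i)$ has three properties.

\emph{(i) The envelope rises.} Since $l\ge(i-4)w$ and $u_+>s_1$, we have $\beta\ge\varphi(u_+)-\varphi(l)>d/2$. Equivalently,
\begin{equation}\label{eq:rise}
\eta<\rho\beta/2 .
\end{equation}

\emph{(ii) The path stays above a barrier on each side.} For all $s\in I$ we have $Z(s)\ge Z(l)-\eta-CL|s-l|$. Also $|u_\pm-l|\le6w$, and $\kappa s^2$ is $CL$-Lipschitz on $I$. By \eqref{eq:good}, for a constant $C_3$, both events
\[
\mathcal B_\pm=\big\{W(u_\pm\pm t)-W(u_\pm)\ge-C_3L^{3/2}\sqrt w-C_3Lt\ \text{ for all }0\le t\le\tau\big\}
\]
occur.

\emph{(iii) If $w>\eta$, there is a near tie.} Let $\check Z$ be the largest convex function on $I$ that lies below $Z$ on $I\setminus(u_-,u_+)$. Put
\[
g_{w,i}=\min_{s\in[iw,(i+1)w]}\{Z(s)-\check Z(s)\}.
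\]
We show that $|g_{w,i}|\le6\rho\beta$. The line of slope $\alpha-d/2$ through $(r,Z(r)-\eta)$ lies below $Z$, and hence below $\check Z$. Thus $g_{w,i}\le\eta$.

For the other direction, minimality of $w$ gives $r-l>2w$, so $l<u_-$. By \eqref{eq:env} and (D1), there is an $\eta$-minimizer $r'\ge u_+$ at level $\alpha+\beta$. Hence $Z(r')-Z(l)\le(\alpha+\beta)(r'-l)+\eta$. The function $\check Z$ lies below the chord of $Z$ from $l$ to $r'$. So, for $s\in[iw,(i+1)w]$,
\[
\check Z(s)\le Z(l)+(\alpha+\beta)(s-l)+\eta,\qquad Z(s)\ge Z(l)+\alpha(s-l)-\eta .
\]
Since $s-l\le5w$, we get $g_{w,i}\ge-2\eta-5\beta w$. Now use \eqref{eq:rise} and $w\le\rho$.

\step{Step 4: Bound the probability of one configuration.}
Fix a nonrandom pair $(w,i)$ with $\eta\le w\le\rho$ and $[u_--\tau,u_++\tau]\subset I$ that satisfies \eqref{eq:rise}. Let $E_{w,i}$ be the intersection of $V\cap\cG\cap\mathcal B_-\cap\mathcal B_+$ with, when $w>\eta$, the event $\{|g_{w,i}|\le6\rho\beta_{w,i}\}$.

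Let $\mathcal F$ be generated by $W(s)-W(-ML)$ for those $s\in I$ that lie outside the three open intervals
\[
(u_--\tau,u_-),\qquad(u_-,u_+),\qquad(u_+,u_++\tau).
\]
Given $\mathcal F$, the three missing pieces are independent Brownian bridges. Obtain $Z^\flat$ from $Z$ by interpolating $W$ linearly on these intervals. On $\cG$ we have $\sup_I|Z-Z^\flat|\le\theta_0$. The event
\[
V^\flat=\{H_{Z^\flat}(\varepsilon)\ge-\eta-2\theta_0\}\cap\{|W(u_\pm\pm\tau)-W(u_\pm)|\le\theta_0\text{ for both signs}\}
\]
belongs to $\mathcal F$, because $H$ depends only on increments. By (D2), $V\cap\cG\subseteq V^\flat$ and $V^\flat\cap\cG\subseteq V^*$. Thus $\Pr(V^\flat)\le\pi$.

A Brownian bridge of duration $\tau$ from $y_0>0$ to $y_1$ stays nonnegative with probability $1-\exp\{-2y_0(y_1)_+/\tau\}\le2y_0(y_1)_+/\tau$. For $\mathcal B_\pm$ we have $y_0=C_3L^{3/2}\sqrt w$, and $y_1\le CL^{3/2}\sqrt\tau$ on $V^\flat$. Therefore
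\begin{equation}\label{eq:ballot}
\Pr(V^\flat\cap\mathcal B_-\cap\mathcal B_+)\le CL^6(w/\tau)\,\pi .
\end{equation}

Next let $\vartheta$ be the continuous function that vanishes outside $(u_-,u_+)$, equals $\sqrt{w/2}$ on $[iw,(i+1)w]$, and is linear on the two remaining intervals. Since $\int(\vartheta')^2=1$, the variable $\chi'=\int\vartheta'\,dW$ is standard normal and independent of the increments of $W-\chi'\vartheta$. These increments determine $V^\flat$, $\mathcal B_\pm$ and $g_{w,i}-\chi'\sqrt{w/2}$. Given them, the event $|g_{w,i}|\le6\rho\beta_{w,i}$ has probability at most $C\rho\beta_{w,i}/\sqrt w$. Combining this with \eqref{eq:ballot}, and using \eqref{eq:rise} when $w=\eta$, we get
\[
\Pr(E_{w,i})\le\frac{CL^6\rho\,\beta_{w,i}}{\tau}\,\pi\times
\begin{cases}1,&w=\eta,\\ \sqrt w,&w>\eta.\end{cases}
\]

\step{Step 5: Sum over locations and scales.}
For each $w$, telescoping gives $\sum_i\beta_{w,i}\le CL$. The sum of $\sqrt w$ over the dyadic scales $w\le1$ is bounded. Steps~3 and~4 therefore give
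\[
\Pr(V\cap\cG\cap\{\Lambda>d\})\le CL^7(\rho/\tau)\,\pi\le CL^{18}(\eta/d)\,\pi .
\]
This also holds when $\rho>\tau$, because $\Pr(V\cap\cG)\le\pi$. Integrate over $d$ and use $\log(1/\eta)\le L^3$:
\[
\E[(\Lambda\wedge1)\one_V]\le\pi\int_0^1\min(1,CL^{18}\eta/u)\,du+\Pr(\cG^c)\le C\eta L^{21}\pi+Ce^{-L^3/2}.
\]
Insert this and \eqref{eq:pi} into \eqref{eq:reduce}. The lemma follows because $\eta L^{23}\le1$ and $L^2e^{-L^3/2}\le Ce^{-L^3/3}$.
\end{proof}

\subsection{Reduction to Brownian events}

\begin{lemma}\label{lem:sandwich}
In Step~2 of the proof of Theorem~\ref{thm:boot}, one can choose $A_0$, $M\ge4K^2(A+4)$ and $C_1$, depending only on $K$, so that \eqref{eq:sandwich} holds for $g=e_P,e_Q,\zeta_P$. It continues to hold, with the same $\mathcal E_{\rm in}$ and $\mathcal E_{\rm out}$, if the boundaries of $B$ are moved by at most $1/n$.
\end{lemma}

\begin{proof}
The probabilities of $\mathcal E_{\rm in}$ and $\mathcal E_{\rm out}$ depend only on the law of $W$, so we may couple $W$ with each process separately. Let $R=Q$ if $g=e_Q$, and $R=P$ otherwise. For $x\in T_j$ and $|z|\le A_0L$, put
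\[
y_{x,z}(r)=W_j(r)+\kappa_R(x_j)r^2-\{z/\lambda_R(x_j)+2\kappa_R(x_j)s_x\}r .
\]

\step{Step 1: Reduce to two pathwise statements.}
We will show that, outside an event of probability $C(Ne^{-c_0L^3}+1/n)$, the following hold for all $j$, $x\in T_j$ and $|z|\le A_0L$.
\begin{enumerate}[label=(\roman*)]
\item $|g(x)|<A_0L$.
\item There is a function $\Psi$ with $\sup_I|\Psi-y_{x,z}|\le Cn^{-1/3}(\log n)^2$. It attains its minimum over $I$ at a point $\ge s_x$ if $g(x)\le z$, and at a point $\le s_x$ if $g(x)\ge z$.
\end{enumerate}
The derivative of $y_{x,z}(r)-\{Z_j(r)-a_x(z)r\}$ is at most $C\delta L$ in absolute value on $I$. Choose $C_1$ so that this is at most $\varepsilon$ and the error in (ii) is at most $\eta/4$. Then (D1) and (D2) give
\begin{align*}
g(x)\le z&\ \Longrightarrow\ D_{Z_j}(s_x,a_x(z)+\varepsilon)\le\eta/2,\\
g(x)\ge z&\ \Longrightarrow\ D_{Z_j}(s_x,a_x(z)-\varepsilon)\ge-\eta/2 .
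\end{align*}
By (i), truncating the band does not change the event $g\in B$. Taking $z=\bar b_\pm(x)$ shows that $\mathcal E_{\rm in}$ implies $g\in B$, which in turn implies $\mathcal E_{\rm out}$. Moving $z$ by $1/n$ changes these values of $D_{Z_j}$ by at most $2KML/n\le\eta/2$, which gives the last assertion.

\step{Step 2: Verify (i) and (ii) for $g=e_R$.}
We drop the subscript $R$ and write $J$ for its interval. By \eqref{eq:L}, $(M+1)L\le\log n$ for large $n$. Hence Lemma~\ref{lem:tail} applies at the points $x_j\pm Ln^{-1/3}$ and $x_j\pm MLn^{-1/3}$. Outside an event of probability $CNe^{-c_0L^3}$, we have $|g|\le L$ at all of them. Monotonicity of $\hat f$ then gives $|g|\le(1+2K)L$ on $T$. This proves (i) if $A_0>1+2K$.

Put $\ell=f(x)+zn^{-1/3}$. If $(M-1)/K>A_0+1$, then on the same event
\begin{equation}\label{eq:bracket}
\hat f(x_j-MLn^{-1/3})<\ell<\hat f(x_j+MLn^{-1/3}).
\end{equation}
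Let $q=\sigma\sqrt p$ and $\one_i(r)=\one(X_i\le x_j+rn^{-1/3})-\one(X_i\le x_j)$. Define
\[
\Psi(r)=\frac{n^{-1/3}}{q(x_j)}\sum_{i=1}^n(Y_i-\ell)\one_i(r),\qquad r\in I .
\]
Order the observations with $X_i\in J$ by their covariates, which are almost surely distinct. The fitted values are the slopes of the convex minorant of the cumulative sums. Hence $k\mapsto\sum_{i\le k}(Y_{(i)}-\ell)$ is minimized both at $k_-=\#\{i:\hat f(X_{(i)})<\ell\}$ and at $k_+=\#\{i:\hat f(X_{(i)})\le\ell\}$. If $\hat f(x)\le\ell$, then by \eqref{eq:bracket} the index $k_+$ corresponds to some $r\in[s_x,ML]$. If $\hat f(x)\ge\ell$, then $k_-$ corresponds to some $r\in[-ML,s_x]$. This is the minimization property in (ii).

To approximate $\Psi$, write $Y_i-\ell=\xi_i+\{f(X_i)-\ell\}$. By Lemma~\ref{lem:coupling}, with probability at least $1-C/n$, the contribution of the $\xi_i$ is within $Cn^{-1/3}(\log n)^2$ of
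\[
W_j(r)+\int_0^r\Big\{\frac{q(x_j+un^{-1/3})}{q(x_j)}-1\Big\}\,dW_j(u)
\]
for all $j$ and $r\in I$. The integral has variance at most $CL^3n^{-2/3}$. By the reflection principle and \eqref{eq:L}, its absolute value is at most $Cn^{-1/3}\log n$ on $I$ with probability at least $1-n^{-2}$.

The terms $\{f(X_i)-\ell\}\one_i(r)$ are bounded by $CLn^{-1/3}$, and their variances sum to at most $CL^3$. By Bernstein's inequality, their sum is within $C\log n$ of its mean with probability at least $1-n^{-3}$. This bound can be made uniform. The sum is affine in $\ell\in[f(x_j)-CLn^{-1/3},f(x_j)+CLn^{-1/3}]$, so the two endpoints suffice. For $x_j+rn^{-1/3}$, a grid of mesh $1/n$ suffices, since with probability at least $1-1/n$ each grid cell contains at most $C\log n$ observations.

Finally, the Lipschitz conditions on $f'$ and $p$ give
\[
\frac{n^{2/3}}{q(x_j)}\int_{x_j}^{x_j+rn^{-1/3}}\{f(t)-\ell\}p(t)\,dt
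=\frac{f'(x_j)(r^2/2-s_xr)-zr}{\lambda(x_j)}+O(L^3n^{-1/3}).
\]
The main term equals $y_{x,z}(r)-W_j(r)$. A union bound over blocks and grid points proves (ii).

\step{Step 3: Verify (i) and (ii) for $g=\zeta_P$.}
Outside an event of probability $CNe^{-L^3/2}$, every $W_j$ satisfies \eqref{eq:good}. Then $|W_j(r)|\le11L^2+L|r|$ on $\R$. Put $G(v)=W_j(s_x+v)-W_j(s_x)+\kappa_P(x)v^2$, so that
\[
|G(v)-\kappa_P(x)v^2|\le24L^2+L|v| .
\]
Thus $G\ge-CL^2$ on $\R$ and $G(\pm L)\le CL^2$, with $C$ independent of $A_0$ and $M$. The left slope at zero of the convex minorant of $G$ equals $\zeta_P(x)/\lambda_P(x)$, and it is therefore at most $CL$ in absolute value. This proves (i) for large $A_0$.

Given $A_0$, take $M$ so large that $G(v)-zv/\lambda_P(x)>0=G(0)$ whenever $|v|\ge(M-1)L$. All minimizers of this function then satisfy $s_x+v\in I$. The smallest and largest minimizers of its convex minorant also minimize the function itself. So it has a minimizer $v\ge0$ if $\zeta_P(x)\le z$, and a minimizer $v\le0$ if $\zeta_P(x)\ge z$. In the variable $r=s_x+v$, it equals a constant plus
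\[
\Psi(r)=W_j(r)+\kappa_P(x)r^2-\{z/\lambda_P(x)+2\kappa_P(x)s_x\}r .
\]
Since $\sup_I|\Psi-y_{x,z}|\le CL^3n^{-1/3}$, (ii) follows.
\end{proof}

\section{Auxiliary results}\label{sec:aux}

The first two lemmas are standard estimates, proved here in the form that we use.

\begin{lemma}\label{lem:bm}
If $L\ge1$ and $e^{-L^3}\le\eta\le1$, then \eqref{eq:good} fails with probability at most $Ce^{-L^3/2}$, where $C$ depends only on $M$.
\end{lemma}

\begin{proof}
Take a grid on $I$ with mesh at most $\eta$ and at most $CLe^{L^3}$ points. For grid points $s<s'$, the probability that $\sup_{s\le u\le s'}|W(u)-W(s)|>3L^{3/2}\sqrt{s'-s}$ is at most $4e^{-9L^3/2}$. Any two points at distance $t$ lie between grid points at distance at most $3(t\vee\eta)$. A union bound gives the first part of \eqref{eq:good}, since $6\sqrt3<11$. By time inversion, $\sup_{s\ge L}|W(s)|/s$ has the law of $\sup_{0\le t\le1/L}|W(t)|$, which gives the second part.
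\end{proof}

\begin{lemma}\label{lem:tail}
Let $R\in\cR(K,J)$ and $1\le L\le\log n$. If $[x-Ln^{-1/3},x+Ln^{-1/3}]\subseteq J$, then $\Pr(|e_R(x)|>L)\le Ce^{-cL^3}$.
\end{lemma}

\begin{proof}
Put $t=Ln^{-1/3}/2$. The number $m$ of design points in $(x,x+t/K]$ is at least $nt/(2K^2)$, except with probability $e^{-cnt}\le Ce^{-cL^3}$. Apply the max--min formula (Robertson, Wright and Dykstra, 1988, Theorem~1.4.4) at the first of these points. It gives
\[
\hat f_R(x)\le f_R(x)+t+\max_{k\ge m}S_k/k,
\]
where $S_k$ sums the first $k$ residuals $Y_i-f_R(X_i)$, counted leftward from $x+t/K$. Given the design, Hoeffding's lemma shows that $\exp\{tS_k/K^2-kt^2/(2K^2)\}$ is a supermartingale. So the maximum exceeds $t$ with probability at most $\exp\{-mt^2/(2K^2)\}\le e^{-cL^3}$. The lower tail is symmetric.
\end{proof}

We use the following special case of a theorem of Sakhanenko (1984); see also Zaitsev (2013).

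\begin{lemma}[Sakhanenko, 1984]\label{lem:sakh}
Let $\xi_1,\dots,\xi_n$ be independent and centered, with $|\xi_i|\le b$. They can be constructed together with independent centered normal variables $\gamma_i$ of the same variances so that, for an absolute constant $c>0$,
\[
\E\exp\Big\{\frac cb\max_{k\le n}\Big|\sum_{i\le k}(\xi_i-\gamma_i)\Big|\Big\}\le1+n .
\]
\end{lemma}

Applied conditionally on the design, this gives a Gaussian process with a random variance function. The next lemma replaces that function by its mean at a logarithmic cost.

\begin{lemma}\label{lem:coupling}
Let $R\in\cR(K,J)$ with $J=[x_-,x_+]$ of length at least $n^{-1/3}$. Put $q=\sigma_R\sqrt{p_R}$ and $\xi_i=Y_i-f_R(X_i)$. The sample can be constructed together with a two-sided Brownian motion $W$ so that, with probability at least $1-C/n$,
\[
\sup_{x\in J}\Big|\sum_{i=1}^n\xi_i\one(x_-\le X_i\le x)-n^{1/3}\int_{n^{1/3}x_-}^{n^{1/3}x}q(n^{-1/3}u)\,dW(u)\Big|\le C(\log n)^2 .
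\]
\end{lemma}

\begin{proof}
For intervals $E\subseteq J$, put $\nu(E)=n\int_Eq^2$ and $\hat\nu(E)=\sum_i\sigma_R^2(X_i)\one(X_i\in E)$. Bisect $J$ repeatedly into intervals of equal $\nu$-mass. Stop when the mass lies in $[C_4\log n,2C_4\log n)$. For large $C_4$, Bernstein's inequality shows that, with probability at least $1-C/n$, every interval $E$ of this tree satisfies
\begin{equation}\label{eq:design}
|\hat\nu(E)-\nu(E)|\le C\sqrt{\nu(E)\log n}\le\nu(E)/2 .
\end{equation}
Since $\sigma_R^2\ge1/K$, each leaf then contains at most $C\log n$ observations.

Given the design, apply Lemma~\ref{lem:sakh} to the residuals in the order of their covariates. Put $G(E)=\sum_i\gamma_i\one(X_i\in E)$. With probability at least $1-C/n$, the residual sums over all initial segments of $J$ are within $C\log n$ of the corresponding values of $G$.

For a node $E$ with children $E_1,E_2$, define $\chi_E$ by
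\[
G(E_1)=\frac{\hat\nu(E_1)}{\hat\nu(E)}G(E)+\Big\{\frac{\hat\nu(E_1)\hat\nu(E_2)}{\hat\nu(E)}\Big\}^{1/2}\chi_E ,
\]
and let $\chi_0=G(J)/\sqrt{\hat\nu(J)}$. Given a design satisfying \eqref{eq:design}, these variables are integrals of orthonormal Haar functions against Gaussian white noise. They are therefore independent standard normals. For other designs, use fresh standard normals instead. Now define recursively
\[
G'(J)=\sqrt{\nu(J)}\chi_0,\qquad G'(E_1)=\tfrac12G'(E)+\tfrac12\sqrt{\nu(E)}\chi_E,\qquad G'(E_2)=G'(E)-G'(E_1).
\]
This is L\'evy's construction. After the leaves are filled with independent bridges, $x\mapsto G'([x_-,x])$ is a Brownian motion run at time $\nu([x_-,x])$. Since $q>0$, it can be written as the stochastic integral in the statement.

With probability at least $1-C/n$, \eqref{eq:design} holds, all $|\chi_0|$ and $|\chi_E|$ are at most $C\sqrt{\log n}$, and all $|G(E)|\le C\sqrt{\nu(E)\log n}$. By \eqref{eq:design},
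\[
\Big|\frac{\hat\nu(E_1)}{\hat\nu(E)}-\frac12\Big|\le C\sqrt{\frac{\log n}{\nu(E)}},\qquad
\Big|\Big\{\frac{\hat\nu(E_1)\hat\nu(E_2)}{\hat\nu(E)}\Big\}^{1/2}-\frac{\sqrt{\nu(E)}}2\Big|\le C\sqrt{\log n}.
\]
Hence $|(G-G')(J)|\le C\log n$, and $|(G-G')(E_k)|\le\frac12|(G-G')(E)|+C\log n$ for $k=1,2$. By induction, $|G-G'|\le2C\log n$ at every node. An initial segment of $J$ is a union of at most $C\log n$ nodes and part of one leaf. Within every leaf, the residual sum and $G'$ oscillate by at most $C\log n$, with probability at least $1-C/n$. Summing these bounds proves the lemma.
\end{proof}

\begin{lemma}\label{lem:moments}
Let $P\in\cS(K)$ and $K_1\ge K$. There are $c,C$, depending only on $K_1$, such that the following hold for $0<h\le c$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $Q$ is $K_1$-smooth on $J$, and that $|m_{k,Q}-m_{k,P}|+|m'_{k,Q}-m'_{k,P}|\le K_1h$ on $J$ for $k=0,1,2$. Then $Q\in\cR(C,J)$ and $\delta_J(P,Q)\le Ch$.
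\item Suppose that $|Y|\le K$ under $Q$, and that $|m^{(i)}_{k,Q^h}-m^{(i)}_{k,P^h}|\le K_1h^{2-i}$ on $J=[h,1-h]$ for $i,k\in\{0,1,2\}$. Then $Q^h\in\cR(C,J)$ and $\delta_J(P,Q^h)\le Ch$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), use the identities
\[
p=m_0,\qquad f'=\frac{m_1'm_0-m_1m_0'}{m_0^2},\qquad \sigma^2=\frac{m_2}{m_0}-\frac{m_1^2}{m_0^2}.
\]
For small $h$ we have $m_{0,Q}\ge1/(2K)$. The right sides are then Lipschitz functions of the bounded quantities $m_k,m_k'$. This gives both the Lipschitz bounds and $\delta_J\le Ch$. For small $h$, the latter keeps $p_Q$, $f_Q'$ and $\sigma_Q^2$ in $[1/(2K),2K]$.

For (b), we have $m_{k,P^h}=\omega_h*m_{k,P}$ on $J$. This function and its derivative are within $Kh$ of $m_{k,P}$ and $m'_{k,P}$, and its second derivative is bounded by $K$. So $Q^h$ satisfies the hypothesis of (a) with a larger constant.
\end{proof}

\section*{References}
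{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Brunk, H.~D. (1970). Estimation of isotonic regression. In \emph{Nonparametric Techniques in Statistical Inference}. Cambridge University Press.
\item Cattaneo, M.~D., Jansson, M., and Nagasawa, K. (2024). Bootstrap-assisted inference for generalized Grenander-type estimators. \emph{Ann. Statist.} 52.
\item Chernozhukov, V., Chetverikov, D., and Kato, K. (2014). Anti-concentration and honest, adaptive confidence bands. \emph{Ann. Statist.} 42.
\item D\"umbgen, L. (2003). Optimal confidence bands for shape-restricted curves. \emph{Bernoulli} 9.
\item Durot, C., Groeneboom, P., and Lopuha\"a, H.~P. (2013). Testing equality of functions under monotonicity constraints. \emph{J. Nonparametr. Stat.} 25.
\item Durot, C., Kulikov, V.~N., and Lopuha\"a, H.~P. (2012). The limit distribution of the $L_\infty$-error of Grenander-type estimators. \emph{Ann. Statist.} 40.
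\item Efron, B. (1979). Bootstrap methods: another look at the jackknife. \emph{Ann. Statist.} 7.
\item Fournier, N. and Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields} 162.
\item Groeneboom, P. (1985). Estimating a monotone density. In \emph{Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer}, Vol.~II. Wadsworth.
\item Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy functions. \emph{Probab. Theory Related Fields} 81.
\item Hall, P. (1991). On convergence rates of suprema. \emph{Probab. Theory Related Fields} 89.
\item Han, Q. and Kato, K. (2022). Berry--Esseen bounds for Chernoff-type nonstandard asymptotics in isotonic regression. \emph{Ann. Appl. Probab.} 32.
\item Hooghiemstra, G. and Lopuha\"a, H.~P. (1998). An extremal limit theorem for the argmax process of Brownian motion minus a parabolic drift. \emph{Extremes} 1.
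\item Koml\'os, J., Major, P., and Tusn\'ady, G. (1975). An approximation of partial sums of independent RV's, and the sample DF.~I. \emph{Z. Wahrsch. Verw. Gebiete} 32.
\item Kosorok, M.~R. (2008). Bootstrapping the Grenander estimator. \emph{IMS Collections} 1.
\item Liang, C. and Ma, W. (2026). Diffusion bootstrap for high-dimensional linear models. arXiv:2607.24324.
\item Lin, Z. and Han, F. (2026). Generative bootstrap processes. arXiv:2609.13471.
\item Nazarov, F. (2003). On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. In \emph{Geometric Aspects of Functional Analysis}. Springer.
\item Prakasa Rao, B.~L.~S. (1969). Estimation of a unimodal density. \emph{Sankhy\=a Ser.~A} 31.
\item Robertson, T., Wright, F.~T., and Dykstra, R.~L. (1988). \emph{Order Restricted Statistical Inference}. Wiley.
\item Sakhanenko, A.~I. (1984). Rate of convergence in the invariance principle for variables with exponential moments that are not identically distributed. \emph{Trudy Inst. Mat. (Novosibirsk)} 3.
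\item Sen, B., Banerjee, M., and Woodroofe, M. (2010). Inconsistency of bootstrap: the Grenander estimator. \emph{Ann. Statist.} 38.
\item Tran, L., Ye, T., Ding, P., and Han, F. (2026). Generative modeling for the bootstrap. arXiv:2602.17052.
\item Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Yang, F. and Barber, R.~F. (2019). Contraction and uniform convergence of isotonic regression. \emph{Electron. J. Stat.} 13.
\item Zaitsev, A.~Yu. (2013). The accuracy of strong Gaussian approximation for sums of independent random vectors. \emph{Russian Math. Surveys} 68.
\end{list}}
\end{document}
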